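# When Sponsors Choose Their Slots: Near-Optimal Approximation Algorithms for Calibrated Recommendations with Placement Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated recommendation list should match a target distribution over item classes while displaying every sponsored item. We study this problem when each sponsor accepts only certain slots. For a list of $k$ slots and any fixed rational order $\alpha>0$, $\alpha\ne1$, we give a randomized polynomial-time algorithm that minimizes the Rényi divergence from the target up to an additive error of $\ln\ln k+O_\alpha(1)$. The leading term is optimal unless NP has randomized quasi-polynomial-time algorithms. For the usual combination of nonnegative quality scores and Hellinger closeness, with $\eta$ sponsored items, we obtain the ratio $\Omega(1/\sqrt{\log(\eta+2)})$. The exponent $1/2$ is optimal under the same assumption. Both lower bounds hold when each sponsor accepts at most two intervals of slots. With one interval per sponsor and nonincreasing attention, the combined objective has a constant-factor approximation.

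## Introduction

Calibration asks that a recommendation list reflect a target mix of classes, such as a user's genre preferences (Steck 2018). Yuan et al. (2025) added the requirement that all sponsored items appear, and gave a $1/(2+\epsilon)$-approximation. Their algorithm reserves enough space for the sponsored items and puts the leftover ones into whichever slots remain.

That last step fails when an advertiser has paid for a top position or has excluded some slots. Placing one item can then force a long chain of others to move. Yuan et al. list such placement requirements as their first open direction. We therefore ask: *"How well can a list be calibrated when sponsors restrict where they appear?"* Our contributions are as follows.

1. For arbitrary placement constraints, we give a randomized polynomial-time algorithm with additive error $\ln\ln k+O_\alpha(1)$ in the Rényi divergence of any fixed positive rational order $\alpha\neq1$ (Theorem 1). For the objective of Yuan et al., it yields the ratio $\Omega(1/\sqrt{\log(\eta+2)})$ (Theorem 2). Neither bound depends on the catalog size or the number of classes. The best ratio available from general submodular maximization is $\Omega(1/\log k)$.

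2. We show that the leading term $\ln\ln k$ and the exponent $1/2$ are optimal unless NP has randomized quasi-polynomial-time algorithms (Theorem 3). This holds for the weights $w_j\propto1/j$ and at most two intervals of slots per sponsor.

3. We give a constant ratio for the objective of Yuan et al. when attention is nonincreasing and each sponsor accepts one interval (Theorem 4). This case includes top-position guarantees.

The main tool is a randomized dynamic program of polynomial size that can follow an unknown optimal path while rewriting little of its partial solution (Lemma 2). It serves both concave maximization and convex minimization.

## Related Works

Two lines of work are closely related to ours.

**Calibration and Sponsored Items.** Steck (2018) introduced calibrated recommendation. Kleinberg, Ryu, and Tardos (2023) obtained the ratio $1-1/e$ under decaying attention for a family of overlap measures that includes $\sum_g p(g)^{1-\alpha}q(g)^\alpha$ with $\alpha<1$. Tang et al. (2024) studied sponsored products in assortment planning, and Yuan et al. (2025) brought them into calibration. These calibration results do not allow placement constraints.

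**Nonlinear Objectives on Paths and Matchings.** Chekuri and Pál (2005) gave a quasi-polynomial-time logarithmic approximation for submodular orienteering. Chekuri et al. (2026) showed that submodular maximization over bipartite perfect matchings is equivalent to that problem up to constant factors. We adapt their local search over closed walks. Belgi and Nutov (2026, Corollary 12, as reported by Inamdar 2027) reach the ratio $\Omega(1/\log k)$ in polynomial time; see also arXiv:2612.31745. Logarithmic ratios in polynomial time are therefore known. Our fractional power of the logarithm comes from the structural guarantee in Lemma 2, which we prove directly.

For $\ell_\alpha$-shortest path in general graphs with integer $\alpha$, Makarychev, Ovsiankin, and Tani (2024) obtained the ratio $O(\alpha\log^{1-1/\alpha}n)$ in quasi-polynomial time. Carlson, Makarychev, and Mosenzon (2025) proved nearly matching hardness. Corollary 1 attains this ratio in polynomial time for fixed $\alpha$. Our lower bound uses recursive composition in the style of that hardness result and of Halperin and Krauthgamer (2003).

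## Preliminaries and Problem Statement

We write $[k]=\{1,\dots,k\}$. Inequalities and maxima of vectors are coordinatewise. Table 1 lists the input.

| Notation | Description |
|---|---|
| $\mathcal I$, $\mathcal I^s$ | The $n$ items, and the $\eta$ sponsored ones |
| $\mathcal G$, $p$ | The classes, and the target distribution |
| $q_i$, $s_i\ge0$ | Class distribution and quality score of item $i$ |
| $w_1\ge\dots\ge w_k\ge0$ | Slot weights, summing to 1 |
| $T_i\subseteq[k]$ | Slots accepted by item $i$ |

Table 1: Summary of Notations

### Preliminary: Measuring Miscalibration

A list $\pi=(\pi_1,\dots,\pi_k)$ induces the distribution $q(\pi)=\sum_jw_jq_{\pi_j}$. Fix a rational $\alpha>0$ with $\alpha\neq1$. The Rényi divergence of order $\alpha$ is

$$D_\alpha(q\|p)=\frac1{\alpha-1}\ln\sum_{g\in\mathcal G}p(g)^{1-\alpha}q(g)^\alpha .$$

For $\alpha>1$ we assume that $p$ has full support. Small orders mainly penalize neglected classes, and large orders penalize over-represented ones. The Hellinger closeness is

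$$h(p,q)=\sum_g\sqrt{p(g)q(g)}=e^{-D_{1/2}(q\|p)/2}.$$

### Problem Formulation

Items outside $\mathcal I^s$ are *organic* and have $T_i=[k]$. A list is *feasible* if it has $k$ distinct items, contains $\mathcal I^s$, and satisfies $j\in T_{\pi_j}$ for all $j$. We assume that the set $\Pi$ of feasible lists is nonempty, which bipartite matching can check. We study two problems.

> **P.0** $\quad\max_{\pi\in\Pi}\ z(\pi)=(1-\lambda)\sum_{j}s_{\pi_j}+\lambda\,h(p,q(\pi))$, where $\lambda\in[0,1]$.

> **P.1** $\quad\min_{\pi\in\Pi}\ D_\alpha(q(\pi)\|p)$.

For a set $U$ of item-slot pairs, let $\mathcal I(U)$ be its set of items and let $w(U,i)=\max\{w_j:(i,j)\in U\}$. The function

$$f(U)=(1-\lambda)\sum_{i\in\mathcal I(U)}s_i+\lambda\sum_g\sqrt{p(g)\sum_{i\in\mathcal I(U)}w(U,i)\,q_i(g)}$$

is monotone and submodular (Yuan et al. 2025, Lemma 1).

## Approximation Algorithms

We solve a more general problem. Give each pair $(i,j)$ a nonnegative vector $y(i,j)$, and put $y(\pi)=\sum_jy(\pi_j,j)$. Let $S(y)=\sum_gc_gy_g^\alpha$ with $c_g\ge0$.

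> **P.2** $\quad$ Over $\pi\in\Pi$, maximize $S(y(\pi))$ if $\alpha<1$, and minimize it if $\alpha>1$.

Problem **P.1** corresponds to $y(i,j)=w_jq_i$ and $c_g=p(g)^{1-\alpha}$. The function $S$ is nondecreasing. For $y'\geq0$,

$$S(y+y')-S(y)\ \text{ is nonincreasing in } y \text{ if }\alpha<1,\text{ and nondecreasing in } y\text{ if }\alpha>1. \tag{1}$$

We treat arithmetic on values of $S$ as exact. Values enter only through the roundings below and comparisons with slack, so polynomial precision changes only constants.

The algorithm is a local search. Each round has two phases.

### Phase 1: Transformation to a Path Problem

Let $\pi$ be the current list. Put $y_0=y(\pi)$, $V=S(y_0)>0$ and $u=V/(8k)$. Define

$$\omega_j=S\Big(\sum_{j'\le j}y(\pi_{j'},j')\Big)-S\Big(\sum_{j'<j}y(\pi_{j'},j')\Big),\qquad b_j=\lfloor\omega_j/u\rfloor .$$

The $\omega_j$ sum to $V$, so $B=\sum_jb_j$ lies in $[7k,8k]$.

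The *exchange graph* has the slots and a hub $0$ as vertices. Its arcs are as follows.

- For each item $i$ and each $j\in T_i$, an arc goes from $j$ to the current slot of $i$, or to the hub if $i$ is unlisted. It has vector $y(i,j)$ and price $b_j$.
- The hub has a loop, and an arc to each slot that holds an organic item. These arcs have zero vector and zero price.

A simple cycle $C$ defines a list $\pi^C$ in which each slot on $C$ receives the item named by its outgoing arc. This list is feasible: at most one item enters, and the item that then leaves is organic.

A *tour* is a sequence of closed walks with exactly $2k$ arcs in total and total price $B$. We write $y(\cdot)$ for the sum of arc vectors, counted with multiplicity.

Every $\pi^*\in\Pi$ gives a tour with vector $y(\pi^*)$. Take the arc of $(\pi^*_j,j)$ for each $j$, and the hub arc into each slot whose current item is absent from $\pi^*$. Every slot has in-degree and out-degree one, so the hub is balanced too, and these arcs split into cycles. Pad with hub loops.

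We represent tours as source-to-sink paths in a layered multigraph $\Gamma$ with $O(k^4)$ vertices. A vertex records the number of arcs used, the price paid, and the first and current vertex of the unfinished walk, if any. We delete vertices that lie on no source-to-sink path.

From now on, a *path* starts at the source. Define its *level* by $\tau(\emptyset)=0$ and

$$\tau(P+a)=\tau(P)+1+\left\lfloor\frac{S(y_0+y(P+a))-S(y_0+y(P))}{u}\right\rfloor, \tag{2}$$

where $P+a$ is $P$ extended by the arc $a$.

- If $\alpha<1$, set $A=13k$ and call a tour *good* if its level is at least $A$.
- If $\alpha>1$, set $A=6k$ and call a tour *good* if its level is below $A$.

Omitted proofs are in the appendix.

**Lemma 1** *Split a good tour into simple cycles. For one of these cycles $C$, the list $\pi^C$ improves the objective of **P.2** by at least $V/(16k)$.*

### Phase 2: Searching for a Good Tour

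A natural dynamic program keeps one path for each vertex and level. Along an optimal tour, however, the stored path may be replaced at every step by an unrelated one of equal level. We add a random index to the table so that replacements of this kind cannot recur too often.

The construction works for any layered multigraph with $N$ vertices, and any integer level function that is zero on the empty path and strictly increases under extension. Put

$$R=\lceil\log_{3/2}(64NA^6)\rceil .$$

**Blocks.** We partition $\{0,\dots,\ell\}$ into intervals called blocks, as in the exponential histograms of Datar et al. (2002). Start with $\mathcal B_0=\{\{0\}\}$. To obtain $\mathcal B_\ell$ from $\mathcal B_{\ell-1}$, append $\{\ell\}$. Then, while three blocks have equal length, merge the leftmost two of them.

**Tokens.** A nonempty path $Q=P+a$ *creates* a token $(Q,x)$ at each integer position $x$ with $\tau(P)<x\le\tau(Q)$. A path *carries* the tokens created by its prefixes, including itself, and a common root token at position $0$. It thus carries one token at each position up to its level.

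Each non-root token has $R$ independent fair bits, drawn when first needed. All bits of the root are 1. A token is *$\rho$-lucky* if its first $\rho$ bits are 1.

**Profiles.** A *profile* for level $\ell$ is a sequence $t=(t_1\ge\dots\ge t_R)$ of right endpoints of blocks of $\mathcal B_\ell$. A path *supports* $(\ell,t)$ if, for every $\rho\in[R]$, it carries a $\rho$-lucky token in the block of $\mathcal B_\ell$ that ends at $t_\rho$.

**The table.** There is a cell $(v,\ell,t)$ for each vertex $v$, level $\ell<A$ and profile $t$ for $\ell$. At the source, the cell of level $0$ holds the empty path and the others are empty. Fix an order on the arcs and fill the remaining cells layer by layer. Cell $(v,\ell,t)$ holds the lexicographically smallest path $P+a$, if there is one, such that

- $P+a$ ends at $v$ and has level $\ell$;
- $P$ is held in a cell whose profile is at most $t$;
- $P$ supports $(\ell,t)$.

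Let $\mathcal F$ be the family of stored paths, and let $P\wedge Q$ denote the longest common prefix of $P$ and $Q$.

**Lemma 2** *The table can be computed in time polynomial in $A$ and the size of the graph, counting evaluations of $\tau$ as single steps. Fix a path $o_1\cdots o_L$. With probability at least $1/2$, there are $r\le L$ and paths $P_0=\emptyset,P_1,\dots,P_r\in\mathcal F$ such that, with $Q_i=P_{i-1}+o_i$:*

*(a) $P_i$ and $Q_i$ have the same endpoint and the same level for all $i\in[r]$;*

*(b) either $r=L$ or $\tau(Q_{r+1})\ge A$;*

*(c) $\sum_{i=1}^r\big(\tau(P_i)-\tau(P_i\wedge Q_i)\big)\le64RA$.*

Part (c) bounds the total amount of rewriting. Sharing random priorities across scales, so as to lose only one logarithm, is inspired by Fakcharoenphol, Rao, and Talwar (2004). The count of profiles resembles that of Jurdziński and Lazić (2017).

> **Algorithm 1: Local Search for P.2**
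>
> **Input:** An instance of **P.2**. **Output:** A feasible list.
>
> 1. Find $\pi\in\Pi$ by matching. If $\alpha<1$, choose it to maximize the linear function $\sum_gc_gy(\pi)_g$.
> 2. If $S(y(\pi))=0$, return $\pi$, which is then optimal.
> 3. **Phase 1.** Build $\Gamma$ and $\tau$ from $\pi$.
> 4. **Phase 2.** Compute $\mathcal F$ with fresh bits. If $\alpha<1$, look for $P\in\mathcal F$ and an arc $a$ with $\tau(P+a)\ge A$, and extend $P+a$ to a tour. If $\alpha>1$, look for a tour in $\mathcal F$.
> 5. If a tour was found, it is good. Replace $\pi$ by the best list $\pi^C$ among its cycles and go to Step 2.
> 6. Otherwise repeat Step 4. Return $\pi$ after $\kappa$ consecutive failures.

### Performance Analysis

Fix an optimal list $\pi^*$ of **P.2** and let $S^*=S(y(\pi^*))$. The bound on rewriting gives one vector $Y$, with $S(Y)=O(RV)$, that dominates all the partial solutions $P_i$. Hölder's inequality turns the factor $R$ into $R^{|1-\alpha|}$.

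**Lemma 3** *Step 4 finds a good tour with probability at least $1/2$, unless*

$$S^*\le(2/\alpha)^\alpha(109R)^{1-\alpha}\,V\quad(\alpha<1),\qquad\text{respectively}\qquad V\le2\alpha^\alpha(215R)^{\alpha-1}S^*\quad(\alpha>1). \tag{3}$$

**Theorem 1** *Fix a rational $\alpha>0$, $\alpha\ne1$. For a suitable $\kappa$, Algorithm 1 runs in polynomial time and, with probability at least $2/3$, solves **P.2** within a factor $O_\alpha(\log^{|1-\alpha|}(k+2))$. For **P.1**, with $p$ of full support if $\alpha>1$, its output then satisfies*

$$D_\alpha(q(\pi)\|p)\le\min_{\pi'\in\Pi}D_\alpha(q(\pi')\|p)+\ln\ln(k+2)+O_\alpha(1).$$

*Proof:* Positive objective values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input length. By Lemma 1, the number of lists visited is therefore at most a known polynomial $M$. Take $\kappa=\lceil\log_2(3M)\rceil$. By Lemma 3, the probability of returning a list that violates (3) is at most $M2^{-\kappa}\le1/3$. Finally, $R=O(\log(k+2))$. Taking logarithms in (3) and dividing by $|1-\alpha|$ gives the additive bound. □

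For **P.0**, we optimize the sponsored and organic items separately and return the better list.

**Theorem 2** *There is a randomized polynomial-time algorithm for **P.0** that achieves the ratio $\Omega(1/\sqrt{\log(\eta+2)})$ with probability at least $2/3$.*

The vectors in **P.2** are arbitrary, which gives a consequence outside recommendation.

**Corollary 1** *Fix a rational $\alpha>1$. Given nonnegative cost vectors on the edges of a simple $n$-vertex graph, one can minimize the $\ell_\alpha$-norm of the total cost within a factor $O_\alpha(\log^{1-1/\alpha}n)$ in randomized polynomial time. This holds for bipartite perfect matchings and for directed $s$–$t$ paths.*

*Proof:* Matchings are the case of **P.2** with $k$ items, all sponsored, and $c_g=1$. For paths, take a left copy of each vertex other than $t$ and a right copy of each vertex other than $s$. Join copies according to the arcs, and join the two copies of each inner vertex at cost zero. Every simple $s$–$t$ path gives a perfect matching of equal cost, and every perfect matching contains such a path. □

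## Hardness of Approximation

The guarantees above cannot be substantially improved, even for the weights used in the experiments of Yuan et al. (2025).

**Theorem 3** *Fix a rational $\alpha>0$, $\alpha\ne1$, and $\epsilon\in(0,1/2)$. Consider instances in which $w_j\propto1/j$ and every $T_i$ is a union of at most two intervals. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm achieves, with probability $2/3$,*

*(a) additive error $(1-\epsilon)\ln\ln(k+2)+O(1)$ for **P.1**, or*

*(b) ratio $\Omega((\log(\eta+2))^{-1/2+\epsilon})$ for **P.0**.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither a constant additive error for **P.1** nor a constant ratio for **P.0** is achievable.*

The reduction makes the sponsored items in prominent slots trace a path through a recursively built graph. In a yes-instance, some path meets every relevant class exactly once. In a no-instance, every path concentrates on a small fraction of them.

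## Extension: One Window per Sponsor

Two intervals per sponsor rule out a constant ratio. We now show that one interval does not. The rounding is a contention resolution scheme (Chekuri, Vondrák, and Zenklusen 2014), related to the geometric packing method of Ene, Har-Peled, and Raichel (2012).

**Theorem 4** *If the weights are nonincreasing and every $T_i$ is an interval, a randomized polynomial-time algorithm for **P.0** achieves the ratio $1/33$ in expectation.*

*Proof:* Add dummy slots $k+1,\dots,n$. Give each sponsored item the window $[l_i,r_i]=T_i$, and each organic item the window $[l_i,r_i]=[1,n]$. Feasible lists are the first $k$ entries of the bijections between items and $[n]$ that respect the windows.

*A packing problem.* Let $\mathcal U$ consist of the pairs $(i,j)$ with $j\in T_i$. For $1\le a\le b\le n$, define

$$\sigma(a,b)=b-a+1-|\{i:[l_i,r_i]\subseteq[a,b]\}|\ge0 .$$

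A pair $(i,j)$ *loads* $[a,b]$ if $l_i\ge a$ and $j\le b<r_i$. A set of pairs is *light* if every $[a,b]$ is loaded by at most $\sigma(a,b)$ of them. The pairs of a feasible list form a light set.

Conversely, let $U$ be light. Shrink the window of each $i\in\mathcal I(U)$ so that it ends at the first $j$ with $(i,j)\in U$. Every interval $[a,b]$ then contains at most $b-a+1$ windows, so Hall's theorem gives a bijection respecting them. Its list $\pi$ has $z(\pi)\ge f(U)$. It therefore suffices to maximize $f$ over light sets.

*Rounding.* For a monotone submodular function with multilinear extension $F$, the continuous greedy algorithm gives a $(1-1/e-\epsilon)$-approximation over an explicit down-closed polytope (Calinescu et al. 2011). We obtain $x\in[0,1]^{\mathcal U}$ that satisfies the load constraints and has $\mathbb E F(x)\ge0.62\,\mathrm{OPT}$.

Sample each $e$ into $U$ independently with probability $1-\exp(-x_e/8)\ge0.1175x_e$. Since $F$ is monotone and concave along nonnegative directions, $\mathbb Ef(U)\ge0.1175F(x)$.

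Represent $e=(i,j)$ by the point $(l_i,-j,r_i)$. It loads $[a,b]$ exactly when this point is at least $(a,-b,b+1)$. Consider the pairs $e'\neq e$ whose points are at least that of $e$ in two or more coordinates. Partition them into $N_1(e),N_2(e),N_3(e)$, so that members of $N_c(e)$ are at least $e$ in both coordinates other than $c$. Sort $N_c(e)$ by decreasing coordinate $c$.

Call $e$ *safe* if $|U\cap J|\le x(J)/2$ for every initial segment $J$ of each of the three sorted sets. Let $U'$ consist of the safe members of $U$.

*The set $U'$ is light.* Suppose that more than $\sigma=\sigma(a,b)$ members of $U'$ load $[a,b]$. Of any two points, one is at least the other in two coordinates. By averaging, one of these members $e$ has at least $\sigma/2$ of the others in $\bigcup_cN_c(e)$. The pairs of $N_c(e)$ that load $[a,b]$ form an initial segment $J_c$. Since $e$ is safe,

$$\sigma/2\le\sum_c|U\cap J_c|\le\sum_cx(J_c)/2\le(\sigma-x_e)/2 .$$

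This is impossible, because a sampled pair has $x_e>0$.

*The value of $U'$.* Lay out the members $e'$ of $N_c(e)$ as consecutive intervals of lengths $x_{e'}$. Sampling amounts to selecting the intervals hit by a Poisson process $Z(t)$ of rate $1/8$. The ratio $Z(t)/t$ is a reverse martingale with mean $1/8$. By Doob's inequality, it ever exceeds $1/2$ with probability at most $1/4$. The three sets are disjoint and omit $e$, so $e$ is safe with probability at least $27/64$, independently of whether it is sampled.

Order $\mathcal U$, and let $\mu_e$ be the marginal value of $e$ with respect to the earlier members of $U$. Submodularity gives $f(U')\ge\sum_{e\in U'}\mu_e$, while $f(U)=\sum_{e\in U}\mu_e$. Both $\mu_e$ and the safety indicator are nonincreasing functions of $U\setminus\{e\}$. Harris's inequality therefore gives $\mathbb Ef(U')\ge\frac{27}{64}\mathbb Ef(U)$. Finally, $0.62\cdot0.1175\cdot\frac{27}{64}>\frac1{33}$. □

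## Conclusion

Under a standard complexity assumption, the best polynomial-time calibration error with placement constraints is $(1+o(1))\ln\ln k$ for each fixed positive rational Rényi order other than 1. The results are asymptotic. The running time is a large polynomial, and we have not evaluated the algorithm experimentally. Three questions remain: 1. Our bounds do not cover order 1, the Kullback–Leibler divergence. 2. For **P.0**, the upper and lower bounds still differ by a factor $(\log\eta)^{o(1)}$. 3. The best constant for one window per sponsor is unknown.

## Appendix

### Proof of Lemma 1

Let $W$ be the good tour. For a cycle $C$, let $\omega(C)$ be the sum of $\omega_j$ over its slots, and let $\gamma(C)=S(y_0+y(C))-V$. Define $\gamma(W)$ likewise. Since $W$ has price $B$ and $2k$ arcs,

$$7ku\le\sum_C\omega(C)\le10ku .$$

Suppose $\alpha<1$. By (1), emptying the slots of $C$ leaves value at least $V-\omega(C)$, and refilling them adds at least $\gamma(C)$. Hence

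$$S(y(\pi^C))-V\ge\gamma(C)-\omega(C). \tag{4}$$

By (1) and (2), $\sum_C\gamma(C)\ge\gamma(W)\ge u(A-2k)=11ku$. The right sides of (4) therefore sum to at least $ku$.

Suppose $\alpha>1$. Then (4) is reversed, and $\sum_C\gamma(C)\le\gamma(W)\le u\tau(W)<6ku$. The right sides sum to at most $-ku$.

There are at most $2k$ cycles, so in either case one of them improves the objective by at least $u/2=V/(16k)$. □

### Proof of Lemma 2

**Blocks.** By induction, the block lengths in $\mathcal B_\ell$ are powers of two and are nonincreasing from left to right. Every power up to the largest occurs once or twice. Thus the last block is $\{\ell\}$, and for $\ell<A$ there are at most $\beta=\lfloor2\log_2A\rfloor+2$ blocks. Each block is contained in a block of every later partition. If a block $J$ is immediately followed by $J'$, then

$$\ell-\min J\le4|J|\le8|J'|. \tag{5}$$

**Size of the table.** The binomial theorem gives $\binom{R+\beta}{\beta}(3/4)^R(1/4)^\beta\le1$. The number of cells is therefore at most

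$$NA\binom{R+\beta}{\beta}\le16NA^5(4/3)^R .$$

This is polynomial in $N$ and $A$, which proves the bound on the running time.

**Very lucky tokens are rare.** Whether a path $Q$ is stored depends only on tokens created by paths with fewer arcs. It is thus independent of the tokens that $Q$ creates. Every prefix of a stored path is stored, and each stored path creates at most $A$ tokens. So the probability that some stored path carries an $R$-lucky non-root token is at most

$$16NA^6(2/3)^R\le1/4. \tag{6}$$

**What a cell depends on.** For a profile $t$, let $X(t)$ be the set of bits that contains, for each $\rho$, bit $\rho$ of every token at a position at most $t_\rho$. This set grows with $t$.

The test for supporting $(\ell,t)$ reads bits $\rho'\le\rho$ at positions at most $t_\rho\le t_{\rho'}$, so it reads only $X(t)$. A cell draws only on cells whose profiles are at most its own. By induction on the layers, the content of a cell with profile $t$ is determined by the bits in $X(t)$.

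**Following the fixed path.** We maintain a path $P_i$ and a profile $t$ with two properties: $P_i$ is held in a cell of profile at most $t$, and it supports $(\tau(P_i),t)$. Start with $P_0=\emptyset$ and $t=0$.

At step $i\le L$, put $\ell=\tau(Q_i)$. If $\ell\ge A$, stop with $r=i-1$. Otherwise raise each $t_\rho$ to the right endpoint of its block in $\mathcal B_\ell$. Blocks only merge, so $P_{i-1}$ supports $(\ell,t)$. Hence $Q_i$ is a candidate for the cell $(v,\ell,t)$, where $v$ is its endpoint.

Let $P_i$ be the content of that cell. It supports $(\ell,t)$ and is lexicographically at most $Q_i$. If $P_i=Q_i$, the step ends.

Otherwise, let $x=\tau(P_i\wedge Q_i)<\ell$ and $d_i=\ell-x$. Put $t_0=\ell$. Let $\rho\in\{0,\dots,R\}$ be the largest index for which the block ending at $t_\rho$ lies entirely to the right of $x$. The index $0$ qualifies, because its block is $\{\ell\}$. Take the first $\rho$-lucky token that $P_i$ carries in this block.

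If $\rho=R$, abort. By (6), an abort occurs with probability at most $1/4$. If $\rho<R$, *test* bit $\rho+1$ of the token. When the bit is 1, raise $t_{\rho+1}$ to $t_\rho$. The result is a profile, and both properties still hold.

By the choice of $\rho$, the block ending at the old value of $t_{\rho+1}$ starts at or before $x$. It therefore precedes the block ending at $t_\rho$, and (5) gives

$$d_i\le8(t_\rho-t_{\rho+1}) \tag{7}$$

before the test.

**Each test is fair.** Regard step $i$ as revealing all of $X(t)$, which determines $P_i$, and then the tested bit. Profiles only grow. So every bit revealed before the test lies in the current $X(t)$ or was tested earlier.

The tested bit is not in $X(t)$, because its token lies to the right of $t_{\rho+1}$.

Nor was it tested earlier. Its token is created by the prefix of $P_i$ with some number $j$ of arcs. This prefix differs from that of $Q_i$, since the token lies to the right of $x$. The $j$-arc prefixes of $P_j,P_{j+1},\dots,P_i$ are lexicographically nonincreasing. If an earlier $P_{i'}$ carried the token, then $P_{i-1}$ would have the same $j$-arc prefix as $P_i$, and so would $Q_i$. This is a contradiction.

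**Total rewriting.** By (7), a test at step $i$ raises $\sum_{\rho=1}^Rt_\rho$ by at least $d_i/16$ in conditional expectation. This sum never decreases and never exceeds $RA$. Summing over the steps with a test gives $\mathbb E\sum_id_i\le16RA$.

By Markov's inequality, the sum exceeds $64RA$ with probability at most $1/4$. Outside this event and the abort event, (a), (b) and (c) all hold. □

### Proof of Lemma 3

Apply Lemma 2 to a tour $o_1\cdots o_{2k}$ with vector $y^*=y(\pi^*)$. We show that if its conclusion holds and Step 4 fails, then (3) holds.

**One vector dominates all the paths.** Put $Y=y_0+\max_{0\le i\le r}y(P_i)$, and let $\phi_g(P)=c_g(y_0+y(P))_g^\alpha$. Each $\phi_g$ is nondecreasing under extension. Therefore

$$\max_i\phi_g(P_i)-\phi_g(P_0)\le\sum_{i=1}^r\big[\phi_g(Q_i)-\phi_g(P_{i-1})\big]+\sum_{i=1}^r\big[\phi_g(P_i)-\phi_g(P_i\wedge Q_i)\big].$$

Sum over $g$ and use (2). By (a), the first sum contributes at most $u\tau(P_r)\le uA$. By (c), the second contributes at most $64RAu$. Since $Au\le13V/8$,

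$$S(Y)\le V+65RAu\le107RV. \tag{8}$$

**Adding the optimum to this vector.** Put $Z=S(Y+y^*)$ and $\Delta=Z-S(Y)$. Let $\mu_i=S(y_0+y(Q_i))-S(y_0+y(P_{i-1}))$. By (a) and (2),

$$\tau(Q_i)=\sum_{i'\le i}\big(1+\lfloor\mu_{i'}/u\rfloor\big).$$

The quantity $\Delta$ is the sum of the increments of $S$ when $y(o_1),y(o_2),\dots$ are added to $Y$ in turn. For $i\le r+1$, the $i$-th vector is added at a point that dominates $y_0+y(P_{i-1})$. So (1) compares this increment with $\mu_i$.

**Case $\alpha<1$.** Failure of Step 4 and (b) give $r=2k$. Hence $\Delta\le\sum_i\mu_i\le uA\le2V$, and (8) gives $Z\le109RV$.

For $a\ge0$ and $b>0$, concavity gives $(a+b)^\alpha-a^\alpha\ge\alpha b(a+b)^{\alpha-1}$. Rearranging,

$$b^\alpha\le\alpha^{-\alpha}\big((a+b)^\alpha-a^\alpha\big)^\alpha\big((a+b)^\alpha\big)^{1-\alpha},$$

which also holds for $b=0$. Take $a=Y_g$ and $b=y^*_g$, multiply by $c_g$, and sum. Hölder's inequality yields $S^*\le\alpha^{-\alpha}\Delta^\alpha Z^{1-\alpha}$, which implies (3).

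**Case $\alpha>1$.** Failure of Step 4 gives $r<2k$, so $\tau(Q_{r+1})\ge A$. Hence

$$\Delta\ge\sum_{i\le r+1}\mu_i\ge u(A-2k)=V/2,$$

and (8) gives $Z\le215R\Delta$. Convexity gives $(a+b)^\alpha-a^\alpha\le\alpha b(a+b)^{\alpha-1}$. By Hölder's inequality, $\Delta\le\alpha(S^*)^{1/\alpha}Z^{1-1/\alpha}$. Therefore $V/2\le\Delta\le\alpha^\alpha(215R)^{\alpha-1}S^*$. □

### Proof of Theorem 2

Let $\pi^*$ be optimal for **P.0**. Let $U^*$ be its set of organic item-slot pairs, and let $y^s$ be the sum of $w_jq_{\pi^*_j}$ over its sponsored items. Put $S(y)=\sum_g\sqrt{p(g)y_g}$. Subadditivity of the square root gives

$$z(\pi^*)\le\Big[f(U^*)+(1-\lambda)\sum_{i\in\mathcal I^s}s_i\Big]+\lambda S(y^s). \tag{9}$$

**The organic term.** The sets of slots that the sponsored items can occupy together are the bases of a transversal matroid. The sets disjoint from some basis are the independent sets of its dual. In the dual, replace each slot $j$ by parallel copies $(i,j)$, one for each organic item $i$. The set $U^*$ is independent in the resulting matroid.

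Greedy is a $1/2$-approximation for monotone submodular maximization over a matroid (Fisher, Nemhauser, and Wolsey 1978). It gives an independent set $U$ with $f(U)\ge f(U^*)/2$. Put each item of $\mathcal I(U)$ in its best slot in $U$. Match the sponsored items into slots not used by $U$, and fill the rest with unused organic items. The resulting list $\pi^1$ is feasible, and the bracket in (9) is at most $2z(\pi^1)$.

**The sponsored term.** Assume $\eta\geq1$, since otherwise this term is zero. Restrict each sponsored item to its first $\min\{\eta,|T_i|\}$ accepted slots. An item placed later can move to one of these that no other sponsored item occupies, without losing weight. So the restricted problem still has a placement of value at least $S(y^s)$.

At most $\eta^2$ slots remain. Apply Theorem 1 to these slots with $\alpha=1/2$, using dummy organic items with zero vectors. Complete the resulting placement with real organic items to obtain a list $\pi^2$. With probability at least $2/3$,

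$$\lambda S(y^s)\le O\big(\sqrt{\log(\eta+2)}\big)\,z(\pi^2).$$

By (9), the better of $\pi^1$ and $\pi^2$ has the claimed ratio. □

### Proof of Theorem 3

Petrank (1994) proved that the following problem is NP-hard for some constant $\delta\in(0,1/2)$. We are given $\nu$ triples in $X_1\times X_2\times X_3$, where the three sets are disjoint and have size $K$. We must decide whether there are $K$ disjoint triples (yes), or at most $(1-2\delta)K$ (no). We may assume that $\nu$ is large and that every element lies in a triple.

A *selection* picks one triple for each element of $X_1$. For $x\in X_2\cup X_3$, let $c(x)$ count the selected triples that contain $x$. The average of $c$ is 1. In a yes-instance, some selection has $c\equiv1$.

The number of elements with $c(x)=0$ equals $\sum_x(c(x)-1)_+$, and deleting at most that many triples leaves a disjoint family. So in a no-instance, every selection satisfies

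$$\mathbb E_x\,(c(x)-1)_+\ge\delta. \tag{10}$$

**A recursive graph.** Let $G_0$ be a single arc. The graph $G_H$ has $K$ stages in series, one for each element of $X_1$. A stage consists of parallel copies of $G_{H-1}$, one for each triple containing that element. The arc set $E$ of $G_H$ has size $\nu^H$.

We define a random set $\Lambda$ of arcs. In $G_0$ it is the single arc. In $G_H$, draw $x\in X_2\cup X_3$ uniformly, and take the union of independent recursive samples in the copies whose triple contains $x$.

For a source-to-sink path $P$, put $\xi=|P\cap\Lambda|$. By induction, $\mathbb E\xi=1$. In a yes-instance, using the perfect selection throughout gives a path with $\xi\equiv1$.

In a no-instance, suppose that every path in $G_{H-1}$ has $\Pr(\xi>0)\le a\le1$. For integers $c\geq0$ we have $1-(1-a)^c\le ca-(c-1)_+a^2$. By (10), every path in $G_H$ then has $\Pr(\xi>0)\le a-\delta a^2$. Since $1/(a-\delta a^2)\ge1/a+\delta$, induction gives $\Pr(\xi>0)\le1/(\delta H)$.

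Draw $m=10|E|^3$ independent sets $\Lambda_1,\dots,\Lambda_m$, and put $\xi_g=|P\cap\Lambda_g|$. There are at most $2^{|E|}$ paths, and both $\xi_g$ and $H$ are at most $|E|$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every path in a no-instance satisfies

$$\frac12\le\frac1m\sum_g\xi_g\le\frac32,\qquad\frac{|\{g:\xi_g>0\}|}{m}\le\frac2{\delta H}.$$

Hölder's inequality then gives

$$\frac1m\sum_g\xi_g^\alpha=\begin{cases}O(H^{\alpha-1})&\text{if }\alpha<1,\\ \Omega(H^{\alpha-1})&\text{if }\alpha>1.\end{cases} \tag{11}$$

**Slots and items.** Put $M=|E|+1$, $J=2M^2H^{\lceil1/\alpha\rceil}$ and $k=J+M$. Let $w_j\propto1/j$ and $\bar w=w_{2M}$.

- Each vertex $v$ other than the source gets its own *high slot* $h_v\in[M,2M]$. Its weight lies in $[\bar w,2\bar w]$.
- Each vertex $v$ other than the sink gets an interval $L_v\subseteq[J,k]$ of *low slots*. These intervals are disjoint. The size of $L_v$ is the out-degree of $v$, reduced by one at the source.

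The low slots have total weight at most $Mw_J=\bar wH^{-\lceil1/\alpha\rceil}$.

Each arc $(v,v')$ is a sponsored item that accepts $\{h_{v'}\}\cup L_v$. Each inner vertex $v$ has a sponsored *connector* that accepts $\{h_v\}\cup L_v$. There are also $k$ organic items.

The number of sponsored items equals the number of high and low slots, so they fill these slots. Call an arc *active* if it occupies a high slot. Exactly one arc leaving the source is active. If the connector of $v$ occupies $h_v$, no arc entering or leaving $v$ is active. Otherwise exactly one entering arc and one leaving arc are active.

The graph is acyclic, so the active arcs form a source-to-sink path. Conversely, every such path arises from a feasible list.

**Classes.** The classes are $0,1,\dots,m$. An arc has mass $1/m$ on each class $g\geq1$ with the arc in $\Lambda_g$, and its remaining mass on class $0$. All other items belong entirely to class $0$.

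Set $p(0)=1-\theta$ and $p(g)=\theta/m$ for $g\ge1$. If $\alpha<1$, take $\theta=1$. If $\alpha>1$, take the largest power of two $\theta\le1/2$ with $\theta^{1-\alpha}\bar w^\alpha\ge1$.

Let $W_g$ be the total weight of the slots occupied by the arcs of $\Lambda_g$. With $\xi_g$ taken along the active path,

$$\bar w\xi_g\le W_g\le2\bar w\xi_g+\bar wH^{-\lceil1/\alpha\rceil},$$

$$\sum_gp(g)^{1-\alpha}q(\pi)(g)^\alpha=\frac{\theta^{1-\alpha}}m\sum_{g\ge1}W_g^\alpha+(1-\theta)^{1-\alpha}q(\pi)(0)^\alpha .$$

The last term vanishes for $\alpha<1$. For $\alpha>1$ it is at most $2^{\alpha-1}\theta^{1-\alpha}\bar w^\alpha$.

Put $D_0=\ln(\theta^{1-\alpha}\bar w^\alpha)/(\alpha-1)$. A yes-instance has a list with divergence at most $D_0+O(1)$. In a no-instance, (11) shows that every list has divergence at least $D_0+\ln H-O(1)$. For $\alpha<1$, this uses $W_g^\alpha\le\bar w^\alpha\big((2\xi_g)^\alpha+1/H\big)$.

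**Parameters.** A large constant $H$ gives a polynomial-time reduction with an arbitrarily large constant gap.

For (a), take $H=\lceil(\ln\nu)^{\lceil1/\epsilon\rceil}\rceil$. The instance has quasi-polynomial size $\nu^{O(H)}$, and $\ln\ln(k+2)\le(1+\epsilon)\ln H+O(1)$. The error in (a) is then at most $(1-\epsilon^2)\ln H+O(1)$. For large $\nu$ this is below the gap, so such an algorithm would distinguish the two cases.

For **P.0**, take $\lambda=1$ and $\alpha=1/2$, so that $z=e^{-D_{1/2}/2}$. Since $\eta\le k$, the ratio in (b) gives additive error $(1-2\epsilon)\ln\ln(k+2)+O(1)$, which the same argument excludes. A constant ratio gives a constant additive error. □
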